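\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Disc}{Disc}

\begin{document}
\title{A Short Proof of the Fundamental Limits of\\ Coded Polynomial Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded polynomial aggregation (CPA), a master recovers a weighted sum of the values of a degree-$d$ polynomial on $K$ datasets by interpolating $N$ worker responses, taken at points other than the data points.
Zhong, Kliewer and Ji found that, for non-zero complex weights, generic data points and $2\le N\le d(K-1)$, exact recovery is possible precisely when $N\ge\lfloor (K-1)/2\rfloor+1$ for $d=1$, and $N\ge(d-1)(K-1)+1$ for $d\ge2$.
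We give a short, self-contained proof of this theorem.
It rests on one classical identity, which follows from Lagrange interpolation, and on the fact that among three non-zero numbers some two have a non-zero sum.
For $d\ge2$, the proof applies to all pairwise distinct data points.
For $d=1$, it applies wherever one explicit non-zero polynomial in the data points does not vanish.
In both cases, the evaluation points are the roots of a polynomial given in closed form.
\end{abstract}

\section{Introduction}
In coded computing, a master sends encoded data to workers and decodes a result from their responses.
Polynomial codes \cite{poly} and Lagrange coded computing \cite{lcc} do so by interpolation, and they return every sub-computation separately.
Often only the aggregate
\begin{equation}
\label{eq-goal}
\boldsymbol{Y}\triangleq\sum_{k=0}^{K-1}w_k\,F(\boldsymbol{X}_k)
\end{equation}
is wanted, where $F$ is a polynomial of degree $d$.
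Zhong, Kliewer and Ji \cite{ZKJ} introduced \emph{coded polynomial aggregation} (CPA) for this task.
Their main theorem gives the number of responses that CPA needs for generic data points.

The proof in \cite{ZKJ}, the only earlier one known to us, studies the kernel of a structured matrix.
It shows that three Zariski open subsets of this kernel are generically non-empty, with one appendix for each, and then intersects them.
The delicate point is that the weights are fixed complex numbers, so cancellations could make a ``generic'' condition fail at every choice of data points.\footnote{The January 2026 version of \cite{ZKJ} leaves some steps of this kind open. Its converse for $d=1$ uses an upper bound on a rank where a lower bound is needed. Its Appendices B (for $d=1$) and C assert that an exceptional set is proper without exhibiting a point outside it. The proof below does not depend on these steps.}

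Our tools come from the theory of quadrature.
The feasibility condition of \cite{ZKJ} has the form of the classical exactness criterion for interpolatory rules; see the survey by Pozza and Prani\'c \cite[Thm.~4.2]{PP}.
The polynomials $Q_r$ below are Heine's expression for orthogonal polynomials, written for a discrete measure, and Lemma~\ref{le-identity} is their classical orthogonality relation \cite[Sec.~2.2]{Szego}.
Fahim and Cadambe \cite{FC} earlier used Gauss quadrature for coded matrix multiplication.
Both thresholds also have counterparts for sums of powers of linear forms.
The value for $d=1$ is Sylvester's generic rank of a binary form of degree $K-1$; see \cite{KR}.
The value for $d\ge2$ agrees with the open-rank formula of Ballico and De Paris \cite[Prop.~3.1]{BDP}, and our construction in that case is an explicit instance of their base-point-free linear system.
None of these results is assumed below.

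The contributions of this paper are as follows.
\begin{enumerate}
\item We derive the threshold of \cite{ZKJ}, in both directions, from one identity and one non-vanishing lemma. No rank computation or Zariski topology is involved.
\item We prove the non-vanishing lemma for every vector of non-zero weights by letting data points coincide. This single step takes the place of the three appendices of \cite{ZKJ}.
\item We remove the genericity assumption for $d\ge2$. For $d=1$ we make it explicit and show that it cannot be dropped.
\end{enumerate}

\section{Problem Formulation}
We use the model of \cite{ZKJ} and write $[n]\triangleq\{0,\ldots,n-1\}$.
Fix a polynomial $F$ of degree $d\ge1$, non-zero weights $w_k\in\mathbb{C}$, and pairwise distinct \emph{data points} $\alpha_k\in\mathbb{C}$, for $k\in[K]$.
The data are matrices $\boldsymbol{X}_k\in\mathbb{C}^{q\times v}$, on which $F$ acts entry by entry.

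\subsection{CPA Schemes}
A scheme with $N$ workers is specified by $N$ distinct \emph{evaluation points} $\beta_n\in\mathbb{C}$, $n\in[N]$, none of which is a data point.

\subsubsection{Encoding}
Let $E(z)$ be the polynomial of degree less than $K$ with $E(\alpha_k)=\boldsymbol{X}_k$ for all $k$. Worker $n$ receives $E(\beta_n)$.

\subsubsection{Computing}
Worker $n$ responds with $F(E(\beta_n))$.

\subsubsection{Decoding}
Let $D(z)$ be the polynomial of degree less than $N$ with $D(\beta_n)=F(E(\beta_n))$ for all $n$. The master outputs $\widehat{\boldsymbol{Y}}\triangleq\sum_k w_kD(\alpha_k)$.

\begin{definition}[Feasibility]
A CPA scheme is \emph{feasible} if $\widehat{\boldsymbol{Y}}=\boldsymbol{Y}$ for all data matrices.
\hfill$\diamond$
\end{definition}

As in \cite{ZKJ}, a statement holds for \emph{generic} data points if it holds outside a proper algebraic subset of $\mathbb{C}^K$, which may depend on $K$, $N$, $d$ and the weights.

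\subsection{Individual Decoding Baseline}
If $N>d(K-1)$, then $D=F(E)$, so every $F(\boldsymbol{X}_k)$ is recovered, as in \cite{lcc}.
We therefore assume $N\le d(K-1)$ and put
\begin{equation*}
C\triangleq d(K-1)-N+1,\qquad L(f)\triangleq\sum_{k\in[K]}w_kf(\alpha_k).
\end{equation*}

\section{Main Results}
\subsection{Orthogonality Conditions}
The first result is \cite[Thm.~1]{ZKJ}. We reprove it in Section~\ref{sec-proof1}.

\begin{theorem}
\label{th-condition}
Let $1\le N\le d(K-1)$. A CPA scheme is feasible if and only if $P(z)\triangleq\prod_{n\in[N]}(z-\beta_n)$ satisfies
\begin{equation}
\label{eq-orth}
L(PR)=0\quad\text{for all polynomials $R$ with }\deg R<C.
\end{equation}
\end{theorem}

Feasible schemes thus correspond to monic polynomials $P$ of degree $N$ that satisfy \eqref{eq-orth}, have distinct roots, and vanish at no data point.
We call such a polynomial \emph{valid}.

\subsection{Minimum Number of Responses}
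For $S\subseteq[K]$, let
\begin{equation*}
A_S(z)\triangleq\prod_{k\in S}(z-\alpha_k),\quad
\mu_S\triangleq\prod_{k\in S}w_k\prod_{\substack{k,l\in S\\ k<l}}(\alpha_k-\alpha_l)^2,
\end{equation*}
and for $1\le r\le K$, let
\begin{equation}
\label{eq-Q}
Q_r(z)\triangleq\sum_{|S|=r}\mu_SA_S(z),\qquad h_r\triangleq\sum_{|S|=r}\mu_S .
\end{equation}
Then $\deg Q_r\le r$, and $h_r$ is the coefficient of $z^r$ in $Q_r$.

Let $\Disc$ be the discriminant in degree $N$.
It is a polynomial in the coefficients of $z^0,\ldots,z^N$.
When the last of these is non-zero, it vanishes exactly when there is a repeated root.
For $2\le N\le K-1$, define
\begin{equation}
\label{eq-Omega}
\Omega_N\triangleq h_N\,h_{N+1}\,\Disc(Q_N)\prod_{k\in[K]}Q_N(\alpha_k).
\end{equation}
For fixed weights, $\Omega_N$ is a polynomial in $\alpha_0,\ldots,\alpha_{K-1}$.
Lemma~\ref{le-generic} shows that it is never the zero polynomial, so $\Omega_N\ne0$ holds for generic data points.
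Hence the next theorem contains the main theorem of \cite{ZKJ}, which is Theorem~2 there.

\begin{theorem}
\label{th-bound}
Let the weights be non-zero, let the data points be pairwise distinct, and let $2\le N\le d(K-1)$.
If $d=1$, assume also that $\Omega_N\ne0$ at the data points.
Then a feasible CPA scheme with $N$ workers exists if and only if $N\ge N^*$, where
\begin{equation*}
N^*=
\begin{cases}
\left\lfloor\frac{K-1}{2}\right\rfloor+1, & d=1,\\[3pt]
(d-1)(K-1)+1, & d\ge2.
\end{cases}
\end{equation*}
\end{theorem}

\subsection{Achievable CPA Schemes}
\begin{theorem}
\label{th-scheme}
Under the assumptions of Theorem~\ref{th-bound}, let $N\ge N^*$.
\begin{enumerate}
\item If $d=1$, then $Q_N/h_N$ is valid.
\item If $d\ge2$, let $B$ be a monic polynomial with $N$ distinct roots that include all the data points. Then $B+\varepsilon Q_{K-1}$ is valid for all but finitely many $\varepsilon\in\mathbb{C}$.
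\item Let $\mathcal{W}$ be the space of polynomials of degree at most $N$ that satisfy \eqref{eq-orth}. Almost every element of $\mathcal{W}$ is a non-zero multiple of a valid polynomial.
\end{enumerate}
\end{theorem}

Part 3 is the guarantee given for Algorithm~1 of \cite{ZKJ}, which picks an element of $\mathcal{W}$ and returns its roots.
Theorems~\ref{th-bound} and~\ref{th-scheme} are proved in Section~\ref{sec-proof2}.

\begin{example}
The example in \cite{ZKJ} has $d=1$, $N=2$, data points $(-1,0,1)$ and weights $(-\frac12,1,\frac12)$.
Here \eqref{eq-Q} gives $Q_2=-(z^2+z-1)$, so the evaluation points are $(-1\pm\sqrt5)/2$.
\end{example}

\begin{example}
For $d=1$, both directions of Theorem~\ref{th-bound} can fail at special data points. Let $N=2$.

For data points $(-2,-1,0,1,2)$ and weights $(1,8,-6,8,1)$, the polynomial $z^2-2$ is valid, although $N^*=3$.

For data points $(-2,-1,1,2)$ and weights $(1,-8,8,-1)$, we have $N^*=2$.
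However, $P=z^2+az+b$ gives $L(P)=12a$ and $L(zP)=12b$.
So \eqref{eq-orth} forces $P=z^2$, which is not valid.
\end{example}

\section{Proof of Theorem~\ref{th-condition}}
\label{sec-proof1}
All operations act entry by entry, so we may take the data to be scalars $x_k$.
Let $M\triangleq d(K-1)$.
Divide any polynomial $f$ of degree at most $M$ by $P$:
\begin{equation*}
f=PR_f+D_f,\qquad \deg R_f<C,\quad \deg D_f<N.
\end{equation*}
The map $e(f)\triangleq L(PR_f)$ is linear, and \eqref{eq-orth} says exactly that $e=0$.
For $f=F(E)$, the remainder $D_f$ agrees with $f$ at every $\beta_n$, so it is the decoder polynomial.
The decoding error is then $L(f)-L(D_f)=e(f)$.
Thus \eqref{eq-orth} implies feasibility.

Conversely, let the scheme be feasible.
The data $x_k=s(\alpha_k+t)^{K-1}$ give $E(z)=s(z+t)^{K-1}$, so
\begin{equation*}
e\big(F(s(z+t)^{K-1})\big)=0\quad\text{for all }s,t\in\mathbb{C}.
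\end{equation*}
The left side is a polynomial in $s$ and $t$.
For $0\le m\le M$, its coefficient of $s^dt^{M-m}$ is $a_d\binom{M}{m}e(z^m)$, where $a_d\ne0$ is the leading coefficient of $F$.
Hence $e=0$.
\hfill\IEEEQED

\section{Proof of Theorems~\ref{th-bound} and~\ref{th-scheme}}
\label{sec-proof2}
Substituting the definition of $C$ shows that
\begin{equation}
\label{eq-range}
N\ge N^*\iff
\begin{cases}
C\le N, & d=1,\\
C\le K-1, & d\ge2.
\end{cases}
\end{equation}

\subsection{Properties of $Q_r$}
For distinct data points and non-zero weights, every $\mu_S$ is non-zero.
Each of the following sums therefore has exactly one non-zero term:
\begin{equation}
\label{eq-top}
\begin{aligned}
Q_K&=\mu_{[K]}A_{[K]},\\
Q_{K-1}(\alpha_k)&=\mu_{[K]\setminus\{k\}}A_{[K]\setminus\{k\}}(\alpha_k)\ne0.
\end{aligned}
\end{equation}

\begin{lemma}
\label{le-identity}
Let the data points be distinct and $1\le r\le K-1$.
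If $\deg R\le r$ and $\rho$ is the coefficient of $z^r$ in $R$, then
\begin{equation*}
L(Q_rR)=\rho\,h_{r+1}.
\end{equation*}
In particular, $L(Q_rR)=0$ whenever $\deg R<r$.
\end{lemma}
\begin{IEEEproof}
If $k\in S$, then $A_S(\alpha_k)=0$.
If $k\notin S$, then $\mu_{S\cup\{k\}}=\mu_Sw_kA_S(\alpha_k)^2$.
Grouping terms by $T=S\cup\{k\}$ gives
\begin{align*}
L(Q_rR)&=\sum_{|S|=r}\ \sum_{k\notin S}\mu_Sw_kA_S(\alpha_k)R(\alpha_k)\\
&=\sum_{|T|=r+1}\mu_T\sum_{k\in T}\frac{R(\alpha_k)}{A_{T\setminus\{k\}}(\alpha_k)}.
\end{align*}
The inner sum is the coefficient of $z^r$ in the Lagrange interpolant of $R$ at the $r+1$ points indexed by $T$.
This interpolant is $R$ itself, so the inner sum is $\rho$.
\end{IEEEproof}

\begin{lemma}
\label{le-generic}
For any non-zero weights and $2\le N\le K-1$, $\Omega_N$ is a non-zero polynomial in $\alpha_0,\ldots,\alpha_{K-1}$.
\end{lemma}
\begin{IEEEproof}
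It suffices to find, for each factor in \eqref{eq-Omega}, a point of $\mathbb{C}^K$ at which that factor is non-zero.
The coordinates of this point need not be distinct.

Let $2\le r\le K$.
We first split $[K]$ into $r$ blocks whose total weights $u_0,\ldots,u_{r-1}$ are all non-zero.
Start from singletons.
While more than $r$ blocks remain, take three of them, with total weights $a,b,c$.
Since
\begin{equation*}
(a+b)+(a+c)-(b+c)=2a\ne0,
\end{equation*}
some two of them have a non-zero sum. Merge those two.

Now set $\alpha_k=i$ for every $k$ in block $i$.
Then $\mu_S=0$ whenever $S$ meets a block twice.
Any other $S$ picks one index from each block in some set $I\subseteq[r]$.
For fixed $I$, these sets differ in \eqref{eq-Q} only through the factors $\prod_{k\in S}w_k$, which add up to $\prod_{i\in I}u_i$.
So $Q_r$ and $Q_{r-1}$ become the corresponding polynomials for the $r$ distinct points $0,\ldots,r-1$ with the non-zero weights $u_i$.
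By \eqref{eq-top} for that smaller system, $h_r\ne0$, the roots of $Q_r$ are distinct, and $Q_{r-1}(\alpha_k)\ne0$ for all $k$.

The choice $r=N$ handles $h_N$ and $\Disc(Q_N)$.
The choice $r=N+1$ handles $h_{N+1}$ and every $Q_N(\alpha_k)$.
\end{IEEEproof}

\subsection{Necessity}
Suppose that $N<N^*$ and that $P$ is valid.

\subsubsection{When $d=1$}
By \eqref{eq-range}, $C>N$, so \eqref{eq-orth} applies to $R=Q_N$ and gives $L(PQ_N)=0$.
But $P$ is monic of degree $N$, so Lemma~\ref{le-identity} gives $L(PQ_N)=h_{N+1}\ne0$, a contradiction.

\subsubsection{When $d\ge2$}
By \eqref{eq-range}, $C>K-1$, so \eqref{eq-orth} applies to $R=A_{[K]\setminus\{0\}}$.
But $L(PR)=w_0P(\alpha_0)R(\alpha_0)\ne0$, a contradiction.

\subsection{Sufficiency}
Suppose that $N\ge N^*$.

\subsubsection{When $d=1$}
Since $\Omega_N\ne0$, the polynomial $P=Q_N/h_N$ is monic of degree $N$, has distinct roots, and vanishes at no data point.
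Since $C\le N$, Lemma~\ref{le-identity} gives \eqref{eq-orth}.
So $P$ is valid.

\subsubsection{When $d\ge2$}
Here $N\ge K$, so a polynomial $B$ as in Theorem~\ref{th-scheme} exists, and $P=B+\varepsilon Q_{K-1}$ is monic of degree $N$.
Because $B$ vanishes at the data points,
\begin{equation*}
L(PR)=\varepsilon L(Q_{K-1}R),\qquad P(\alpha_k)=\varepsilon Q_{K-1}(\alpha_k).
\end{equation*}
Since $C\le K-1$, Lemma~\ref{le-identity} gives \eqref{eq-orth}.
By \eqref{eq-top}, $P$ vanishes at no data point when $\varepsilon\ne0$.
Finally, $\Disc(P)$ is a polynomial in $\varepsilon$ whose value at $\varepsilon=0$ is $\Disc(B)\ne0$.
So $P$ is valid for all but finitely many $\varepsilon$.

This proves Theorem~\ref{th-bound} and parts 1 and 2 of Theorem~\ref{th-scheme}.
For part 3, map $G\in\mathcal{W}$ to its coefficient of $z^N$ multiplied by $\Disc(G)\prod_kG(\alpha_k)$.
This polynomial function on $\mathcal{W}$ is non-zero at the valid $P$ just found, and hence almost everywhere.
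Wherever it is non-zero, $G$ is a non-zero multiple of a valid polynomial.
\hfill\IEEEQED

\begin{remark}
Like the theorem in \cite{ZKJ}, Theorem~\ref{th-bound} assumes $N\ge2$.
The necessity argument also excludes $N=1$ whenever $N^*\ge2$.
For $d=1$ it needs only $h_2\ne0$, which is generic because $h_2$ is a factor of $\Omega_2$.
The remaining case is $d=1$, $K=2$.
There \eqref{eq-orth} reads $(w_0+w_1)\beta_0=w_0\alpha_0+w_1\alpha_1$, so one response suffices exactly when $w_0+w_1\ne0$.
\end{remark}

\section{Conclusion}
We gave an elementary proof of the CPA threshold of Zhong, Kliewer and Ji for arbitrary non-zero complex weights and $2\le N\le d(K-1)$.
One orthogonality relation yields both constructions and the converse for $d=1$, while the converse for $d\ge2$ needs a single test polynomial.
Genericity is needed only for $d=1$, where the condition $\Omega_N\ne0$ suffices.
Merging data points shows that this condition is generic for every choice of non-zero weights.

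\end{document}
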